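\documentclass[preprint,3p]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\HS}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\Err}{\mathcal E}
\newcommand{\Ex}{\mathbb E}
\newcommand{\MI}{\mathrm I}
\newcommand{\dist}{\mathsf d}
\newcommand{\real}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Ensemble size, negative weights and entropy in the superposition of trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Kernel ensemble methods reconstruct a trajectory as a constant-in-time linear combination of other trajectories. We determine how many members this requires when the absolute values of the weights sum to at most $\Lambda$. Consider any ergodic flow of finite entropy $h$ on a compact space, a universal kernel, a window of length $T$ and $e^{rT}$ members. The critical rate is $r_*=2h/(1+\Lambda)$. Above it, independent members give an error that tends to zero uniformly over the window. Below it, no choice of members makes the error tend to zero, even on time average. The case $\Lambda=1$ corresponds to Katok's entropy formula, and no mixing or hyperbolicity is needed for any $\Lambda$. We also compute the error below the threshold for narrow Gaussian kernels, and show that a single generic smooth observable costs as much as the whole reproducing kernel Hilbert space.
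\end{abstract}
\end{frontmatter}

\section{Introduction}
Simulations of the ocean or the atmosphere are expensive, so it is tempting to obtain new trajectories by combining those already computed. Lorenz's method of analogues \cite{Lorenz} selects one stored trajectory, and needs a very large library. Constructed analogues \cite{Dool} and many ensemble assimilation schemes use linear combinations instead, with weights of both signs.

Duf\'ee, Hug, M\'emin and Tissot \cite{DHMT} give this practice a kernel formulation. They transport an initial kernel $k_0$ by the flow $\Phi_t$, which produces a family of reproducing kernel Hilbert spaces (RKHS). For members $x_1,\dots,x_p$ and a new initial condition $x$, the regression weights
\begin{equation}\label{regression}
\beta=K^{-1}\bigl(k_0(x,x_i)\bigr)_{i\le p},\qquad K_{ij}=k_0(x_i,x_j),
\end{equation}
are then the same at all times. They are applied to the state and to nonlinear observables alike, through the superposition principle
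\begin{equation}\label{principle}
f(\Phi_tx)\approx\sum_{i=1}^p\beta_i\,f(\Phi_tx_i),\qquad 0\le t\le T.
\end{equation}
The error of \eqref{principle} is constant in the transported norm. This does not control a fixed physical observable, whose transported norm may grow or be infinite. The Gaussian RKHS, for instance, is preserved only by affine maps; see \cite[Theorem E.1]{Colbrook}. We therefore ask how large the ensemble must be for \eqref{principle} to hold in a fixed RKHS. We impose $\sum_i|\beta_i|\le\Lambda$, since this sum is the factor by which errors in the members can be amplified.

For nonnegative weights the answer is classical. By Katok's formula \cite{Katok}, about $e^{hT}$ trajectories are needed to shadow most others, where $h$ is the entropy. Entropy is likewise recovered from approximations by positive or contractive operators \cite{Voiculescu,KerrLi}, and importance weights suffer from a similar exponential cost \cite{Snyder,CD}. Hauser and H\"olz \cite{HH} give related lower bounds on the dimension of Koopman approximations. For $\Lambda>1$, the tools we know of come from convexity. At a fixed accuracy, Maurey's lemma \cite{Pisier} bounds the growth rate of $p$ below by a multiple of $\Lambda^{-2}$, and Barvinok's theorem \cite{Barvinok} bounds it above by a multiple of $\Lambda^{-2}\log\Lambda$ for large $\Lambda$. The second constant diverges as the accuracy improves, and neither bound identifies the rate.

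We prove that the exact answer is
\[
\log p\sim\frac{2h}{1+\Lambda}\,T .
\]
Thus allowing $\Lambda=3$ reduces the size of an analogue library to its square root, on the exponential scale, and no further.

The constant has a simple origin when orbit segments can be glued. Cut the window into $B$ pieces. Let $y_b$ follow $x$ on the $b$-th piece and a reference orbit $z$ elsewhere. Then $f(\Phi_tx)\approx\sum_bf(\Phi_ty_b)-(B-1)f(\Phi_tz)$ away from the junctions. Here $\Lambda=2B-1$, and each $y_b$ comes from a library of size $e^{hT/B}$.

A general ergodic flow permits no such gluing, and its pieces may be strongly dependent. We replace the $y_b$ by conditional laws, as in the first order of Hoeffding's decomposition \cite{Hoeffding}. We remove the dependence by conditioning on a few symbols, an idea taken from the pinning lemmas of \cite{Montanari,RT}. An iteration then eliminates the exceptional times. The converse adapts Katok's counting argument to partial shadowing.

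Sections \ref{sec-rkhs} and \ref{sec-dyn} fix the setting. Section \ref{sec-main} states and proves the main theorem and two refinements, and Section \ref{sec-appl} draws consequences for ensemble methods. Two technical lemmas are proved in the appendices.

\section{Reproducing kernels and information}\label{sec-rkhs}
Let $(\Omega,\dist)$ be a compact metric space. Let $k$ be a continuous real positive definite kernel on $\Omega$, scaled so that $k(x,x)\le1$, with RKHS $\HS$. For a signed measure $\sigma$ of total variation $\|\sigma\|_1$, put
\[
\|\sigma\|_k=\Bigl\|\int k(\cdot,x)\,\sigma(dx)\Bigr\|_{\HS}=\sup_{\|f\|_{\HS}\le1}\Bigl|\int f\,d\sigma\Bigr|\le\|\sigma\|_1 .
\]
The kernel is \emph{universal} if $\HS$ is dense in $C(\Omega)$. The Gaussian kernel $\exp(-\|x-y\|^2/\ell^2)$ is universal on every compact subset of a Hilbert space \cite{CS}.

We write $H$ for Shannon entropy and $\MI$ for mutual information, with natural logarithms. Besides the chain rule, we use the bound $\MI(U;V\mid Z)\le\MI(U;V)+H(Z)$ and Pinsker's inequality in the form
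\begin{equation}\label{pinsker}
\Ex\,\bigl\|\mathrm{law}(U\mid V,Z)-\mathrm{law}(U\mid Z)\bigr\|_1\le\sqrt{2\,\MI(U;V\mid Z)};
\end{equation}
see \cite{CT}.

\begin{definition}[Rate]
A family $V=V_T$ of finite-valued random variables has \emph{rate at most $s$} if it lies, with probability tending to one as $T\to\infty$, in a deterministic set of at most $e^{sT+o(T)}$ values.
\end{definition}

Rates add when variables are paired. If $H(V)=o(T)$, then $V$ has rate zero, by Markov's inequality applied to minus the logarithm of the probability of the observed value. If $V$ has rate at most $s$ and takes $e^{O(T)}$ values, then $H(V)\le sT+o(T)$. Finally, if $V$ has rate at most $s<s'$, then its values of probability less than $e^{-s'T}$ have total probability tending to zero.

\section{Dynamical systems and their ensembles}\label{sec-dyn}
Let $(\Phi_t)_{t\ge0}$ be a jointly continuous flow or semiflow on $\Omega$. Let $\nu$ be an ergodic invariant probability measure with finite Kolmogorov--Sinai entropy $h=h_\nu(\Phi_1)$. The Bowen balls are
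\[
D_T(y,\delta)=\{x:\dist(\Phi_tx,\Phi_ty)<\delta\ \text{for }0\le t\le T\}.
\]
Initial conditions are drawn from a law $\mu$ that need not be invariant.

\begin{definition}[Admissible initial law]
A Borel probability measure $\mu$ on $\Omega$ is \emph{admissible} if:
\begin{itemize}
\item[(A1)] $\frac1T\int_0^T\delta_{\Phi_tx}\,dt\to\nu$ weakly for $\mu$-almost every $x$;
\item[(A2)] for each $h'<h$ there is $\delta_0>0$ such that the largest $\mu$-measure of a union of at most $e^{h'T}$ balls $D_T(y,\delta_0)$ tends to zero.
\end{itemize}
\end{definition}

\begin{remark}[Examples]
Both conditions pass to absolutely continuous laws. A ball of radius $\delta_0$ that contains $x$ lies in $D_T(x,2\delta_0)$. Hence (A2) holds if, for each $h'<h$, some $\delta_0$ satisfies
\begin{equation}\label{local}
\liminf_{T\to\infty}-\tfrac1T\log\mu\bigl(D_T(x,2\delta_0)\bigr)>h'\quad\text{for $\mu$-almost every }x.
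\end{equation}
For $\mu=\nu$, the left side is monotone along orbits and so is almost everywhere constant. It tends to $h$ as $\delta_0\to0$ by the Brin--Katok theorem \cite{BK}. Thus \emph{every $\mu\ll\nu$ is admissible, for every ergodic flow}.

Normalized volume on a trapping region of a $C^2$ Axiom A attractor is also admissible, with $\nu$ the SRB measure. Indeed (A1) holds by \cite{BR}, and the volume lemma proved there identifies the limit in \eqref{local} with the mean unstable expansion rate, which equals $h$.
\end{remark}

From now on $\mu$ is admissible. Fix $\Lambda\ge1$ and put
\[
B=\frac{1+\Lambda}2,\qquad \mathcal B_\Lambda=\Bigl\{\beta:\ \sum_i\beta_i=1,\ \sum_i|\beta_i|\le\Lambda\Bigr\}.
\]
The positive parts of any $\beta\in\mathcal B_\Lambda$ satisfy $\sum_i\beta_i^+\le B$.

\begin{definition}[Superposition errors]
For an ensemble $S=(x_1,\dots,x_p)$ and $x\in\Omega$, let $e_t(\beta)=\|\delta_{\Phi_tx}-\sum_i\beta_i\delta_{\Phi_tx_i}\|_k$. The uniform and mean errors are
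\[
\Err_T(x,S)=\min_{\beta\in\mathcal B_\Lambda}\ \max_{0\le t\le T}e_t(\beta),\qquad
\overline\Err_T(x,S)=\min_{\beta\in\mathcal B_\Lambda}\ \frac1T\int_0^Te_t(\beta)\,dt .
\]
A \emph{random ensemble of rate $r>0$} consists of $\lfloor e^{rT}\rfloor$ independent samples of $\mu$. The target $x$ is then a further independent sample.
\end{definition}

Thus $e_t(\beta)$ is the worst error in \eqref{principle} over the unit ball of $\HS$.

A \emph{coding} is a pair $(\tau,\PP)$, where $\Phi_\tau$ is ergodic for $\nu$ and $\PP$ is a finite Borel partition whose cells have $\nu$-null boundaries. All but countably many $\tau>0$ qualify, and the cells can be taken arbitrarily small. Put $n=\lfloor T/\tau\rfloor+1$. For $0\le j<n$, let $\xi_j(x)$ be the cell containing $\Phi_{j\tau}x$, and write $\xi_J=(\xi_j)_{j\in J}$. These are random variables on $(\Omega,\mu)$.

A coding is \emph{$\delta_0$-fine} if two points of one cell stay less than $\delta_0$ apart during time $\tau$. Every coding has a $\delta_0$-fine refinement with the same $\tau$. The following standard count is proved in \ref{app-names}.

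\begin{lemma}[Typical names]\label{names}
Fix a coding and integer intervals $J\subset[0,n)$ with $|J|/n\to\alpha>0$. Given $\eta>0$, for every large $w$ there is a set $G$ of at most $e^{(h\tau+\eta)w}$ words of length $w$ with the following property. With probability tending to one, $J$ can be cut into consecutive blocks of length $w$ and two end pieces shorter than $w$, so that at most $\eta|J|/w$ blocks have names outside $G$. Moreover, $\xi_J$ has rate at most $\alpha h$.
\end{lemma}

\section{Superposition with bounded weights}\label{sec-main}

\begin{theorem}[Critical ensemble size]\label{main}
Let $r_*=2h/(1+\Lambda)$.
\begin{itemize}
\item[(a)] If $r>r_*$, then $\Err_T(x,S)\to0$ in probability for the random ensemble of rate $r$.
\item[(b)] If $0<r<r_*$ and $k$ is universal, there is $\eps>0$ such that
\[
\sup_{|S|\le e^{rT}}\mu\bigl\{x:\overline\Err_T(x,S)\le\eps\bigr\}\longrightarrow0 .
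\]
This remains true without the constraint $\sum_i\beta_i=1$.
\end{itemize}
\end{theorem}

For $h>0$, the theorem says that $p$ members support consistent superposition up to time about $B\log p/h$. Each unit of positive weight adds one analogue horizon $\log p/h$. Part (b) covers all ensembles and all rules for choosing the weights, including \eqref{regression} with any initial kernel, as long as $\sum_i|\beta_i|\le\Lambda$.

\subsection{Proof of Theorem \ref{main}}

\subsubsection{The cost of partial shadowing}

\begin{lemma}[Partial shadowing]\label{shadow}
Let $0<a\le1$ and $0\le r<ah$. There is $\delta>0$ such that, uniformly over sets $S$ of at most $e^{rT}$ points,
\[
\mu\Bigl\{x:\ \exists y\in S,\ \mathrm{Leb}\{t\le T:\dist(\Phi_tx,\Phi_ty)<\delta\}\ge aT\Bigr\}\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Choose $h'$ with $r+(1-a)h<h'<h$. Take $\delta_0$ from (A2) and a $\delta_0$-fine coding. Apply Lemma \ref{names} to $J=[0,n)$, with $\eta$ and $w$ to be fixed below. Choose $\delta$ so that points less than $\delta$ apart stay less than $\delta_0/2$ apart during time $2w\tau$.

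Consider a point $x$ of the set in question that admits the cutting of Lemma \ref{names}, together with a corresponding $y$. Call a block \emph{shadowed} if the two orbits are less than $\delta_0/2$ apart throughout it. If they are $\delta$-close at some time in a block, the next block is shadowed. So at most $(1-a)n/w+O(1)$ blocks are not shadowed.

Describe $x$ by the following data: the point $y$; the cutting; for each block, whether it is shadowed and, if not, whether its name is in $G$; and the names of the unshadowed blocks and end pieces. The number of descriptions is at most
\[
C\,e^{rT}\,3^{n/w}\,e^{(h\tau+\eta)(1-a)n}\,|\PP|^{\eta n},
\]
where $C$ is independent of $T$ and $S$. For small $\eta$ and large $w$, this is eventually less than $e^{h'T}$.

Two points with the same description stay less than $\delta_0$ apart on $[0,T]$. The points considered are therefore covered by at most $e^{h'T}$ Bowen balls of radius $\delta_0$, and (A2) applies.
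\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Choose $a$ with $r/h<a<1/B$, and take $\delta$ from Lemma \ref{shadow}. Put $\chi(u,v)=(1-\dist(u,v)/\delta)_+$. The functions $\chi(u,\cdot)$ and the constant $1$ form a compact subset of $C(\Omega)$. By universality, for each $\eta>0$ there is $C$ such that all of them are uniformly within $\eta$ of elements of $\HS$ of norm at most $C$.

Suppose that $\sum_i|\beta_i|\le\Lambda$ and that the mean of $e_t(\beta)$ is at most $\eps$. Let $\bar\chi_i$ be the time average of $\chi(\Phi_tx,\Phi_tx_i)$, and put $\gamma=C\eps+(1+\Lambda)\eta$. Testing the error at time $t$ against $1$ and against $\chi(\Phi_tx,\cdot)$, and averaging in $t$, gives
\[
\sum_i\beta_i\le1+\gamma,\qquad \sum_i\beta_i\bar\chi_i\ge1-\gamma .
\]
The first inequality implies $\sum_i\beta_i^+\le B+\gamma/2$. Hence $\max_i\bar\chi_i\ge(1-\gamma)/(B+\gamma/2)$. This exceeds $a$ if we choose first $\eta$ and then $\eps$ small. Some member is then $\delta$-close to $x$ for a total time at least $aT$, and Lemma \ref{shadow} concludes the proof.
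\end{proof}

\subsubsection{Decoupling the pieces of the window}
Fix a coding and a rational number $\theta=l/m\in(0,1]$. Cut $[0,n)$ into $m$ consecutive intervals whose lengths differ by at most one. For $1\le b\le m$, let $A_b$ be the union of $l$ cyclically consecutive intervals, starting with the $b$-th. Each index belongs to exactly $l$ of the sets $A_b$. By Lemma \ref{names}, $\xi_{A_b}$ has rate at most $\theta h$, and $\xi_{A_b^c}$ has rate at most $(1-\theta)h$.

\begin{lemma}[Shared information]\label{shared}
For each $b$, we have $\MI(\xi_{A_b};\xi_{A_b^c})=o(T)$.
\end{lemma}

\begin{proof}
For every coding, $H(\xi_{A_b})+H(\xi_{A_b^c})\le hT+o(T)$. This settles the case $h=0$.

Otherwise let $0<h'<h$, and take $\delta_0$ from (A2). Refining $\PP$ can only increase the mutual information, so we may assume that the coding is $\delta_0$-fine. There are at most $e^{h'T}$ names $\xi_{[0,n)}$ of probability at least $e^{-h'T}$, and the points with a given name lie in one Bowen ball. By (A2), these names have total probability tending to zero. Thus $H(\xi_{[0,n)})\ge h'T-o(T)$, and the mutual information is at most $(h-h')T+o(T)$. Let $h'\uparrow h$.
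\end{proof}

Sublinear shared information can still bias every symbol, as it does for a rotation. The next lemma removes this bias.

\begin{lemma}[Pinning]\label{pinning}
Let $Z$ be a function of $\xi_{[0,n)}$ with $H(Z)=o(T)$. There is a deterministic set $E\subset[0,n)$ such that $W=(Z,\xi_E)$ satisfies
\[
H(W)=o(T),\qquad \max_b\,\max_{j\notin A_b}\MI(\xi_j;\xi_{A_b}\mid W)\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Put $\Psi(E)=\sum_b\MI(\xi_{A_b};\xi_{A_b^c}\mid Z,\xi_E)\ge0$. By Lemma \ref{shared} and the assumption on $Z$, there are numbers $\gamma=\gamma_T>0$ tending to zero with $\Psi(\emptyset)\le\gamma^2n$.

Add an index $j$ to $E$. By the chain rule, the $b$-th term decreases by $\MI(\xi_j;\xi_{A_b}\mid Z,\xi_E)$ if $j\notin A_b$, and by $\MI(\xi_j;\xi_{A_b^c}\mid Z,\xi_E)$ if $j\in A_b$. In particular, no term increases.

Starting from $E=\emptyset$, keep adding indices as long as one of them lowers $\Psi$ by more than $\gamma$. This stops with $|E|\le\gamma n$. Then $H(W)\le H(Z)+\gamma n\log|\PP|$, and each mutual information in the statement is at most $\gamma$.
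\end{proof}

\subsubsection{A representation valid at every time}
For a finite-valued function $V$, write $\mu_x^V=\mu(\,\cdot\mid V=V(x))$. For a measure $\sigma$ on $\Omega$, write $[\sigma]_j$ for its image under $\xi_j$.

\begin{proposition}[Two-measure representation]\label{repr}
Given $\eps>0$, there are an integer $N$ independent of $T$ and finite-valued functions $W_1,\dots,W_N$ of entropy $o(T)$ such that the probability measures
\[
Q_x^+=\frac1{Nm}\sum_{q=1}^N\sum_{b=1}^m\mu_x^{(W_q,\,\xi_{A_b})},\qquad
Q_x^-=\frac1N\sum_{q=1}^N\mu_x^{W_q}
\]
satisfy, for $\mu$-almost every $x$ and every $0\le j<n$,
\begin{equation}\label{identity}
\bigl\|\,[Q_x^+-(1-\theta)Q_x^--\theta\delta_x]_j\,\bigr\|_1\le\eps .
\end{equation}
\end{proposition}

\begin{proof}
Take $N\ge4/\eps$, and let $Z_1$ be constant. Suppose that $Z_q$ has been constructed, as a function of $\xi_{[0,n)}$ of entropy $o(T)$. Let $W_q$ be given by Lemma \ref{pinning} applied to $Z_q$, and put
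\[
\Delta_j^q(x)=\Bigl\|\Bigl[\frac1m\sum_b\mu_x^{(W_q,\xi_{A_b})}-(1-\theta)\mu_x^{W_q}-\theta\delta_x\Bigr]_j\Bigr\|_1 .
\]
For the $l=\theta m$ values of $b$ with $j\in A_b$, the $j$-th marginal of $\mu_x^{(W_q,\xi_{A_b})}$ is exactly $[\delta_x]_j$. Consequently
\[
\Delta_j^q(x)=\Bigl\|\frac1m\sum_{b:\,j\notin A_b}\bigl[\mu_x^{(W_q,\xi_{A_b})}-\mu_x^{W_q}\bigr]_j\Bigr\|_1\le2 .
\]
By \eqref{pinsker} and Lemma \ref{pinning}, $\max_j\Ex\Delta_j^q\to0$.

Call $j$ \emph{bad for $x$ in round $q$} if $\Delta_j^q(x)>\eps/2$. Set $Y_j^q(x)=\xi_j(x)$ if $j$ is bad, and $Y_j^q(x)=*$ otherwise, where $*$ is a new symbol. Each $Y_j^q$ takes at most $|\PP|+1$ values, and equals $*$ with probability tending to one uniformly in $j$. Hence $Y^q=(Y_j^q)_j$ satisfies $H(Y^q)\le\sum_jH(Y_j^q)=o(T)$. We continue with $Z_{q+1}=(W_q,Y^q)$.

Suppose that $j$ is bad for $x$ in round $q$, and let $q'>q$. Since $W_{q'}$ determines $Y^q$, all conditional laws of round $q'$ are carried by points $y$ with $Y_j^q(y)=Y_j^q(x)\ne*$. These points satisfy $\xi_j(y)=\xi_j(x)$, so $\Delta_j^{q'}(x)=0$.

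Each index is therefore bad for $x$ in at most one round. The left side of \eqref{identity} is at most $N^{-1}\sum_q\Delta_j^q(x)\le\eps/2+2/N\le\eps$.
\end{proof}

\subsubsection{Sampling the representation}
\begin{proof}[Proof of Theorem \ref{main}(a)]
Given $\eps>0$, choose a coding and a point $c_P$ in each cell $P$ such that $\|\delta_{\Phi_su}-\delta_{c_P}\|_k\le\eps$ for $u\in P$ and $0\le s\le\tau$. For every signed measure $\sigma$,
\begin{equation}\label{discrete}
\|(\Phi_t)_*\sigma\|_k\le\|[\sigma]_j\|_1+\eps\|\sigma\|_1\qquad\text{if }j\tau\le t<(j+1)\tau .
\end{equation}

Let $\theta\in(0,1]$ be any rational number with $\theta h<r$, and apply Proposition \ref{repr}. Fix $r'\in(\theta h,r)$. The $N(m+1)$ conditioning variables all have rate at most $\theta h$. With probability tending to one, each event $\{V=V(x)\}$ used in $Q_x^\pm$ thus has measure at least $e^{-r'T}$. By Chebyshev's inequality, each then contains at least $\lceil T\rceil$ members, again with probability tending to one.

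Given $x$, the first $\lceil T\rceil$ samples falling in such an event are independent with law $\mu_x^V$. By Hoeffding's inequality and a union bound over $n|\PP|$ indices and cells, their empirical measure has all its marginals within $\eps$ of those of $\mu_x^V$, except with probability $O(Te^{-cT})$ for some $c>0$.

Replace each conditional law in $Q_x^\pm$ by this empirical measure. We obtain probability measures $\widehat Q^\pm$ on the ensemble. By \eqref{identity} and \eqref{discrete}, with probability tending to one, for all $t\le T$,
\begin{equation}\label{sampled}
\bigl\|(\Phi_t)_*\bigl(\widehat Q^+-(1-\theta)\widehat Q^--\theta\delta_x\bigr)\bigr\|_k\le5\eps,\qquad
\bigl\|(\Phi_t)_*(\widehat Q^--Q_x^-)\bigr\|_k\le3\eps .
\end{equation}

Since $r>h/B$, we may take $\theta\ge1/B$. The weights of $\theta^{-1}\widehat Q^+-(\theta^{-1}-1)\widehat Q^-$ sum to one and have total variation at most $2/\theta-1\le\Lambda$. Their uniform error is at most $5B\eps$, and $\eps$ was arbitrary.
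\end{proof}

\subsection{The error below the threshold}
For a narrow kernel, the error in Theorem \ref{main}(b) is of order one and depends linearly on the rate.

\begin{theorem}[Error profile]\label{profile}
Let $\Omega$ be a compact subset of a Hilbert space, and let $k$ be the Gaussian kernel of length scale $\ell$. For the random ensemble of rate $0<r<r_*$,
\[
\lim_{\ell\to0}\ \limsup_{T\to\infty}\ \Ex\,\Bigl|\overline\Err_T(x,S)-\Bigl(1-\frac r{r_*}\Bigr)\Bigr|=0 .
\]
\end{theorem}

\begin{proof}
Take $a\in(r/h,1)$, and $\delta$ from Lemma \ref{shadow}. Testing against the unit vector $k(\cdot,\Phi_tx)$ gives $e_t(\beta)\ge1-\sum_i\beta_i^+k(\Phi_tx,\Phi_tx_i)$. Hence, with probability tending to one,
\begin{equation}\label{lowerprofile}
\overline\Err_T\ge1-B\bigl(a+e^{-\delta^2/\ell^2}\bigr).
\end{equation}

For the upper bound, take a positive rational $\theta<r/h$, so that $B\theta<1$. Use \eqref{sampled} and the identity
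\[
B\widehat Q^+-(B-1)\widehat Q^--\delta_x
=B\bigl(\widehat Q^+-(1-\theta)\widehat Q^--\theta\delta_x\bigr)+(1-B\theta)(\widehat Q^--\delta_x).
\]
With probability tending to one, they give
\begin{equation}\label{upperprofile}
\overline\Err_T\le1-B\theta+(5B+3)\eps+\frac1T\int_0^T\|(\Phi_t)_*Q_x^-\|_k\,dt .
\end{equation}

Let $W$ be one of the $W_q$. Independently of $x$, draw a point $y_v$ from $\mu(\cdot\mid W=v)$ for each value $v$. Then
\[
\Ex\,\|(\Phi_t)_*\mu_x^W\|_k^2=\Ex\,k(\Phi_tx,\Phi_ty_{W(x)}).
\]
Since $W$ has rate zero, $y_{W(x)}$ belongs with probability tending to one to a set of $e^{o(T)}$ points independent of $x$. For any $a'\in(0,1)$, Lemma \ref{shadow} therefore bounds the time average of this expectation by $a'+e^{-\delta'^2/\ell^2}+o(1)$, where $\delta'$ does not depend on $\ell$. By convexity and the Cauchy--Schwarz inequality, the last term of \eqref{upperprofile} has expectation tending to zero as $T\to\infty$ and then $\ell\to0$.

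All errors are at most $1+\Lambda$. Letting $\eps\to0$ and $a,\theta\to r/h$ in \eqref{lowerprofile} and \eqref{upperprofile} proves the claim.
\end{proof}

\subsection{A single observable}
One might expect a large saving if only one scalar signal has to be reconstructed. In continuous time there is generically none, because the high frequencies of the signal resolve the state.

\begin{theorem}[Generic observables]\label{generic}
Let $\Omega\subset\real^d$ be compact and forward invariant under the flow of a $C^\infty$ vector field $\mathcal M$. Let $s\in\{0,1,\dots,\infty\}$. For a residual set of $f\in C^s(\real^d)$, both parts of Theorem \ref{main} hold for weights in $\mathcal B_\Lambda$ when $e_t(\beta)$ is replaced by $|f(\Phi_tx)-\sum_i\beta_if(\Phi_tx_i)|$. The residual set does not depend on $\nu$, $\mu$ or $\Lambda$.
\end{theorem}

Here $C^s(\real^d)$ carries the topology of locally uniform convergence of derivatives. For $j\ge1$, put
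\[
\Omega^j=\{u\in\Omega:|\mathcal M(u)|\ge1/j\},\qquad \chi_j(u,v)=\min\{1,(2-j|u-v|)_+\}.
\]
The following lemma is proved in \ref{app-peaks}.

\begin{lemma}[Peak functions]\label{peaks}
For each $j$ there is an open dense set $\mathcal G_j\subset C^s(\real^d)$ with the following property. For $f\in\mathcal G_j$ there is a finite family of finite signed measures on $[0,1]$ such that, for every $u\in\Omega^j$, one of them, $\lambda$, makes $F=\int f\circ\Phi_t\,\lambda(dt)$ satisfy
\begin{equation}\label{peak}
F(u)>1-\frac1j,\qquad -\frac1j<F(v)<\chi_j(u,v)+\frac1j\quad\text{for all }v\in\Omega .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{generic}]
Part (a) holds for every continuous $f$, by Theorem \ref{main}(a) for a multiple of the kernel $f(u)f(v)$.

For (b), let $f\in\bigcap_j\mathcal G_j$. Choose $r/h<a<1/B$, and take $\delta$ from Lemma \ref{shadow}. Since $\nu$ is ergodic and $h>0$, the zeros of $\mathcal M$ have $\nu$-measure zero. We can thus fix $j>\max(2/\delta,1+\Lambda)$ with
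\[
\varrho:=\nu\{|\mathcal M|>1/j\}\,\bigl(1-(1+\Lambda)/j\bigr)>aB .
\]
Let $\bar\lambda$ be the sum of the total variation measures of the finite family in Lemma \ref{peaks}. If $t\le T-1$ and $\Phi_tx\in\Omega^j$, then \eqref{peak} with $u=\Phi_tx$ gives
\[
1-\frac{1+\Lambda}j\le\sum_i\beta_i^+\chi_j(\Phi_tx,\Phi_tx_i)+\int e_{t+t'}(\beta)\,\bar\lambda(dt').
\]
Suppose that the mean error is at most $\eps$. Integrate over these times and use (A1). Outside a set of vanishing probability that does not depend on $S$,
\[
\varrho-o(1)\le B\max_i\frac1T\int_0^T\chi_j(\Phi_tx,\Phi_tx_i)\,dt+\eps\|\bar\lambda\|_1 .
\]
For small $\eps$, the maximum exceeds $a$. Since $\chi_j$ vanishes at distances at least $\delta$, Lemma \ref{shadow} applies.
\end{proof}

\subsection{Practical considerations}
\begin{remark}[Realization by an initial kernel]
Up to any $\eps>0$, the optimal error is attained by the regression formula \eqref{regression} for some continuous kernel.

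To see this, remove repeated members. Assign to each $x$ optimal weights, using the $i$-th unit vector when $x=x_i$. These weights are within $\eps$ of optimal on a neighbourhood of $x$, which we choose to contain no member other than possibly $x$. The error is convex in $\beta$, so a partition of unity gives a continuous, nearly optimal map $b:\Omega\to\mathcal B_\Lambda$ with $b_i(x_j)=\delta_{ij}$. The kernel $k_0(x,y)=\sum_ib_i(x)b_i(y)$ has $K=I$, and \eqref{regression} returns $b(x)$.

This kernel depends on the dynamics, the window and the ensemble. We do not claim that it can be computed cheaply.
\end{remark}

If $\Lambda$ tends to infinity with $T$, however slowly, Theorem \ref{main}(a) shows that subexponential ensembles suffice. Small ensembles nevertheless force large weights, as Maurey's standard argument shows.

\begin{proposition}[Growing weights]
Let $h>0$ and let $k$ be universal. There are $\eps,c>0$ such that $\mu\{x:\Err_T(x,S)\le\eps\}\to0$ whenever $\Lambda^2\log(2|S|+1)\le cT$. Here $\Lambda$ and $S$ may depend on $T$.
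\end{proposition}

\begin{proof}
Regard $t\mapsto k(\cdot,\Phi_tx_i)$ as a vector $v_i$ in the unit ball of $L^2([0,T],dt/T;\HS)$. Then $\sum_i\beta_iv_i$ is the mean of a random vector with values among $0$ and the $\pm\Lambda v_i$. Averaging $M=\lceil\Lambda^2/\eps^2\rceil$ independent copies shows that it lies within $\eps$ of one of $(2|S|+1)^M$ fixed vectors.

Take $\eps\le1$ and $c=\eps^2h/8$. The points with $\Err_T\le\eps$ then fall into at most $e^{hT/4}$ classes of diameter at most $4\eps$ in this norm. Let $\delta$ be given by Lemma \ref{shadow} for $r=h/4$ and $a=1/2$. By universality and compactness, $\|\delta_u-\delta_v\|_k$ has a positive lower bound when $\dist(u,v)\ge\delta$. For small $\eps$, two points of a class are therefore $\delta$-close at least half of the time. Apply the lemma to one representative of each class.
\end{proof}

\section{Application to ensemble methods}\label{sec-appl}

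\subsection{Reconstruction of every trajectory}
A flow has \emph{specification} if for each $\delta>0$ there is $g>0$ with the following property. Given finitely many points $u_i$ and compact time intervals $J_i$ at mutual distance at least $g$, some $y$ satisfies $\dist(\Phi_ty,\Phi_tu_i)<\delta$ for all $i$ and $t\in J_i$. Topologically mixing hyperbolic attractors have this property \cite{Bowen}. For such flows the law also holds in the worst case.

\begin{theorem}[Worst-case ensemble size]\label{top}
Assume specification and finite topological entropy $h_{\rm top}$. There are ensembles with $|S|\le e^{rT}$ and $\sup_{x\in\Omega}\Err_T(x,S)\to0$ if $r>2h_{\rm top}/(1+\Lambda)$. If $k$ is universal, there are none for $r<2h_{\rm top}/(1+\Lambda)$.
\end{theorem}

\begin{proof}
The second assertion follows from Theorem \ref{main}(b) with $\mu=\nu$, since $h_{\rm top}$ is the supremum of the entropies of ergodic measures.

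For the first, choose $\theta=l/m\in[1/B,1]$ with $\theta h_{\rm top}<r$ and $l$ large. Define $A_1,\dots,A_m$ as before, now as subsets of $[0,T]$, and fix $z\in\Omega$ and $\delta>0$. Each $A_b$ consists of at most two intervals of total length $\theta T$. So $e^{\theta h_{\rm top}T+o(T)}$ orbits suffice to approximate every orbit within $\delta$ on $A_b$. By specification, for each of them there is an orbit that follows it on $A_b$ and follows $z$ at the times at distance at least $g$ from $A_b$. Let $S$ consist of all these orbits and $z$.

Given $x$, select the corresponding member $y_b$ for each $b$. Give it weight $1/l$, and give $z$ weight $1-m/l$. These weights lie in $\mathcal B_\Lambda$. For large $T$, at each time, $l$ of the $y_b$ are within $2\delta$ of the orbit of $x$, and all but at most two of the others are within $\delta$ of the orbit of $z$. The error is thus at most
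\[
B\sup_{\dist(u,v)\le2\delta}\|\delta_u-\delta_v\|_k+\frac4l .
\]
Let $\delta\to0$ and $l\to\infty$ slowly with $T$, keeping $\theta$ fixed.
\end{proof}

\subsection{Forced dissipative models}
The state of a fluid model is not a generic observable. For nonnegative weights, its energy budget replaces genericity. Suppose that $\Omega$ is compact in a Hilbert space and that, for some continuous function $\mathsf E$, vector $c$ and number $R$,
\begin{equation}\label{energy}
\mathsf E(\Phi_Tx)-\mathsf E(x)=\int_0^T\bigl(R^2-\|\Phi_tx-c\|^2\bigr)dt\qquad(x\in\Omega,\ T\ge0).
\end{equation}
Completing a square gives \eqref{energy}, in the dissipation norm, for any finite-dimensional model with an energy-conserving nonlinearity, positive definite linear damping and steady forcing. This includes the Lorenz models and energy-conserving Galerkin truncations of the forced, damped barotropic vorticity equation.

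\begin{proposition}[Convex combinations of states]
Assume \eqref{energy} and let $\Lambda=1$. Then the critical rate is still $h$ when $e_t(\beta)$ is replaced by $\|\Phi_tx-\sum_i\beta_i\Phi_tx_i\|$, for $\beta\in\mathcal B_1$.
\end{proposition}

\begin{proof}
Theorem \ref{main}(a) applies to a multiple of the linear kernel. For the converse, write $X=\Phi_tx$, $X^{(i)}=\Phi_tx_i$ and $\widehat X=\sum_i\beta_iX^{(i)}$. Then
\[
\sum_i\beta_i\|X^{(i)}-X\|^2=\sum_i\beta_i\|X^{(i)}-c\|^2-\|X-c\|^2-2\langle\widehat X-X,X-c\rangle .
\]
By \eqref{energy}, the first two terms on the right cancel on time average, up to $O(1/T)$. The weights are nonnegative. So if the mean error is at most $\eps$, some member has mean squared distance $O(\eps+1/T)$ from the target. For $r/h<a<1$, this member is $\delta$-close to the target for a time at least $aT$ once $\eps$ is small and $T$ is large. Lemma \ref{shadow} applies.
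\end{proof}

For these models, any reduction of the critical rate below that of analogues must come from negative weights.

\subsection{Data assimilation}
In assimilation the target is known only through observations. The same ensembles then reproduce the Bayesian smoother at every time.

\begin{corollary}[Signed particle smoothers]
Let $\mathcal Y$ be any observation, possibly noisy and dependent on $T$, such that $(x,\mathcal Y)$ is independent of the random ensemble of rate $r>r_*$. There are weights in $\mathcal B_\Lambda$, depending only on $\mathcal Y$ and the ensemble, such that
\[
\Ex\ \max_{t\le T}\ \sup_{\|f\|_\HS\le1}\Bigl|\Ex\bigl[f(\Phi_tx)\mid\mathcal Y\bigr]-\sum_i\beta_if(\Phi_tx_i)\Bigr|\longrightarrow0 .
\]
\end{corollary}

\begin{proof}
Take a measurable minimizer for $\Err_T(x,S)$, and then its conditional expectation given $(\mathcal Y,S)$. This lies in the convex set $\mathcal B_\Lambda$. By Jensen's inequality, the displayed quantity is at most $\Ex\,\Err_T$. That tends to zero by Theorem \ref{main}(a), since $\Err_T\le1+\Lambda$.
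\end{proof}

For a universal kernel, the case $\mathcal Y=x$ shows that no rate below $r_*$ works for all observations.

\section{Concluding remarks}
Constant-in-time superposition with bounded weights is possible for every ergodic flow of finite entropy. Its exponential cost depends on the dynamics only through the entropy, and equals $2h/(1+\Lambda)$ for every universal kernel.

Three questions remain. We do not know whether specification can be removed from Theorem \ref{top}. Ensembles confined to fewer perturbation modes than there are unstable directions may violate (A2), and their critical rate is not determined here. Finally, the weights of Proposition \ref{repr} use conditional laws of the system, and it would be useful to approach their performance with an explicit kernel built from the members.

\appendix
\section{Proof of Lemma \ref{names}}\label{app-names}
Let $x$ satisfy (A1), and let $\nu'$ be a limit point of $n^{-1}\sum_{j<n}\delta_{\Phi_{j\tau}x}$. The measures $(\Phi_t)_*\nu'$ are $\Phi_\tau$-invariant, and their average over $0\le t\le\tau$ is $\nu$. As $\nu$ is ergodic for $\Phi_\tau$, almost all of them equal $\nu$. By continuity, $\nu'=\nu$. Thus $x$ is also generic for $\Phi_\tau$.

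We have $h_\nu(\Phi_\tau,\PP)\le h\tau$. For every large $w$, the Shannon--McMillan theorem therefore gives a set $G$ of at most $e^{(h\tau+\eta)w}$ words such that $\eta'=\nu(\xi_{[0,w)}\notin G)<\eta$. This event has $\nu$-null boundary. For generic $x$, the number of $j\in J$ at which a word outside $G$ begins is hence $\eta'|J|+o(n)$, which is eventually at most $\eta|J|$. Some residue class modulo $w$ contains at most $\eta|J|/w$ of these indices. Cut $J$ along that class.

The number of names admitting such a cutting is at most
\[
w\,|\PP|^{2w}\,2^{|J|/w}\,e^{(h\tau+\eta)|J|}\,|\PP|^{\eta|J|}.
\]
Letting $\eta\to0$ and $w\to\infty$ sufficiently slowly with $T$ gives the rate $\alpha h$. \qed

\section{Proof of Lemma \ref{peaks}}\label{app-peaks}
Let $\mathcal G_j$ be the set of $f$ such that each $u\in\Omega^j$ admits a measure $\lambda$ satisfying \eqref{peak}. For fixed $\lambda$, these inequalities are open in $(u,f)$. Since $\Omega^j$ is compact, finitely many measures suffice and $\mathcal G_j$ is open.

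For density, it is enough to approximate a function $f_0\in C^\infty$ in $C^s$ for finite $s$, by smooth elements of $\mathcal G_j$. Cover $\Omega^j$ by finitely many open flow boxes $U_1,U_2,\dots$ of diameter less than $1/j$. Each carries a smooth function $\vartheta_\alpha$ with $\mathcal M\cdot\nabla\vartheta_\alpha=1$. Choose $g_\alpha\in C_c^\infty(U_\alpha)$ with $0\le g_\alpha\le1$, such that the sets $\{g_\alpha=1\}$ cover $\Omega^j$.

Take $\kappa\in(0,1)$ so small that an orbit segment of duration $\kappa$ meeting the support of $g_\alpha$ stays in $U_\alpha$, and that $|g_\alpha\circ\Phi_t-g_\alpha|\le1/(4j)$ on $\Omega$ for $0\le t\le\kappa$. Let $\rho\ge0$ be smooth, supported in $(0,\kappa)$, with integral one. Put $\tilde g_\alpha=\int g_\alpha\circ\Phi_t\,\rho(t)\,dt$.

Let $L=2j$ and $\omega_{\alpha q}=q(L+1)^\alpha\omega$ for $1\le q\le L$. These are distinct integer multiples of a large parameter $\omega$. The function
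\[
f=f_0+\omega^{-s-1}\sum_{\alpha,q}g_\alpha\cos(\omega_{\alpha q}\vartheta_\alpha)
\]
tends to $f_0$ in $C^s$ as $\omega\to\infty$. Along a segment meeting the support of $g_\alpha$ we have $\vartheta_\alpha(\Phi_tv)=\vartheta_\alpha(v)+t$. Hence, uniformly in $v\in\Omega$,
\begin{equation}\label{filter}
2\omega^{s+1}\int f(\Phi_tv)\,e^{-i\omega_{\alpha q}t}\rho(t)\,dt
=\tilde g_\alpha(v)\,e^{i\omega_{\alpha q}\vartheta_\alpha(v)}+O(1/\omega),
\end{equation}
where the first term on the right is read as zero outside $U_\alpha$. Indeed, one integration by parts handles each nonresonant term of the sum, and $s+2$ integrations by parts handle $f_0$.

The numbers $c_q=\frac2L\bigl(1-\frac q{L+1}\bigr)$, $1\le q\le L$, are positive and sum to one. By positivity of the Fej\'er kernel, $\Pi(\phi)=\sum_qc_q\cos q\phi$ satisfies $-1/L\le\Pi\le\Pi(0)=1$.

Given $u\in\Omega^j$, choose $\alpha$ with $g_\alpha(u)=1$. Multiply \eqref{filter} by $c_qe^{-i\omega_{\alpha q}\vartheta_\alpha(u)}$, sum over $q$ and take real parts. This gives a function of the required form with
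\[
F(v)=\tilde g_\alpha(v)\,\Pi\bigl(\omega_{\alpha1}(\vartheta_\alpha(v)-\vartheta_\alpha(u))\bigr)+O(1/\omega).
\]
We have $\tilde g_\alpha(u)\ge1-1/(4j)$ and $0\le\tilde g_\alpha\le\min\{1,\chi_j(u,\cdot)+1/(4j)\}$. So \eqref{peak} holds for all $u\in\Omega^j$ once $\omega$ is large. \qed

\end{document}
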